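# A Short Proof of Asymptotic Normality for the Ordered Data Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lewbel and Schennach (2007) estimate an inverse density weighted expectation by sorting the data and weighting each response by adjacent spacings. We give a short proof of their central limit theorem. It combines the probability that an interval contains no observation, a bounded differences estimate, and the Lindeberg–Feller theorem. The data are assumed i.i.d., with a square integrable response, a scalar regressor whose support is a bounded interval on which its density is bounded away from zero, and a regression function that is Hölder continuous with exponent above 1/2. These conditions follow from the original ones and require no smoothness of the density. The same argument handles the variance estimator and longer spacings.

JEL codes: C13, C14

Keywords: Spacings, Inverse Density Weighting, Central Limit Theorem, Bounded Differences.

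## 1 Introduction

Let $(x_1,y_1),\ldots,(x_n,y_n)$ be independent draws of a pair of scalars $(x,y)$, where $x$ has an unknown density $f$. The parameter of interest is

$$\theta=E\left[\frac{y}{f(x)}\right].\tag{1}$$

Write $(x_{[i]},y_{[i]})$ for the pair with the $i$-th smallest value of $x$. For a fixed $\lambda\in[0,1]$, put

$$\hat\theta_\lambda=\sum_{i=1}^{n-1}\left((1-\lambda)y_{[i]}+\lambda y_{[i+1]}\right)\left(x_{[i+1]}-x_{[i]}\right),\qquad \sigma^2=E\left[\frac{\operatorname{Var}(y|x)}{f^2(x)}\right].\tag{2}$$

The main result of Lewbel and Schennach (2007), hereafter LS, is that $n^{1/2}(\hat\theta_\lambda-\theta)$ has a centered normal limit. The variance is $2\sigma^2$ for $\lambda=0$ (their Theorem 1) and $3\sigma^2/2$ for $\lambda=1/2$ (their Corollary 2). They assume that the support is a bounded interval on which $f$ is bounded away from zero, that $f$ and $E[y|x]$ are Hölder continuous with exponents above $1/2$, and that $\sigma^2<\infty$. We prove both statements at once, under conditions implied by theirs.

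The proof in LS works with the sorted sample. It converts the spacings to uniform spacings, which leaves a remainder controlled by the smoothness of $f$. It represents the uniform spacings as normalized exponential variables, and removes the normalization by extending a deconvolution argument of Weiss (1958). That argument is stated for coefficients independent of the spacings, and to apply it LS appeal to an asymptotic independence result of Barbe (1994).

All of these steps can be avoided by returning the observations to their original order. Then $\hat\theta_\lambda=n^{-1}\sum_i w_iy_i$, with identically distributed weights $w_i$ that depend only on the regressors. Given the regressors, this is a sum of independent terms, and the main task is to show that its rescaled conditional variance converges. Moving one observation affects at most five terms of that variance, so it is close to its mean. The mean involves only the two gaps next to $x_1$, and their law follows from the probability that an interval around $x_1$ is empty.

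The ingredients have been used before. Abadie and Imbens (2006) obtain normal limits for matching estimators by conditioning on the regressors. Chen and Han (2026) go on to prove convergence of the conditional variance by studying its mean and its variance, and we follow the same outline. Their theorem assumes Lipschitz conditional variances and bounded conditional fourth moments, neither of which is available here. Devroye *et al.* (2017) find the limit law of the probability content of a Voronoi cell for an arbitrary density, including the constant $3/2$ on the line. Our Lemma 4(ii) is an elementary counterpart of that result. Bounding a variance through the effect of replacing one observation is the method of Efron and Stein (1981) and McDiarmid (1989), and it is standard for nearest neighbor statistics (see, e.g., the central limit theorem of Devroye *et al.*, 2018). Holzmann and Meister (2024) obtain root n risk bounds for multivariate versions of (1) without smoothness of $f$, assuming among other things a bounded conditional variance.

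What we add is an arrangement of these ideas in which each step takes a few lines and is proved directly. A single uniform integrability bound yields both the concentration of the conditional variance and the Lindeberg condition, so two moments of $y$ suffice. Section 2 states the theorem and two extensions. The Appendix proves them, beginning with the main theorem.

## 2 Asymptotics

### 2.1 Main result

We work throughout under four conditions.

**Condition 1** *The pairs $(x_i,y_i)$, $i\ge1$, are independent copies of $(x,y)$.*

**Condition 2** *The density $f$ vanishes outside a bounded interval $[a,b]$, and $f\ge c>0$ on $(a,b)$.*

**Condition 3** *For some $H<\infty$ and $h\in(1/2,1]$, the function $g(x)=E[y|x]$ satisfies $|g(s)-g(t)|\le H|s-t|^h$ on $(a,b)$.*

**Condition 4** $E[y^2]<\infty$.

Conditions 1, 2 and 3 are Conditions 1, 2 and 4 of LS, since on a bounded interval a Hölder exponent above one can be lowered to one. Condition 4 also holds in their setting. Their Hölder assumptions make $f$ and $g$ bounded, and they assume $\sigma^2<\infty$, so $E[y^2]\le\sup g^2+\sigma^2\sup f^2<\infty$. Under our conditions $f$ may be discontinuous or unbounded, but $\sigma^2$ remains finite and $\theta=\int_a^b g(t)\,dt$.

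**Theorem 1** *If Conditions 1 through 4 hold and $\lambda\in[0,1]$, then*

$$n^{1/2}\left(\hat\theta_\lambda-\theta\right)\xrightarrow{d}N\left(0,\kappa\sigma^2\right),\qquad\kappa=1+\lambda^2+(1-\lambda)^2.\tag{3}$$

*In particular, the limiting variance is $2\sigma^2$ for $\lambda=0$ and $3\sigma^2/2$ for $\lambda=1/2$.*

The factor $\kappa$ is the second moment of $\lambda e_1+(1-\lambda)e_2$, where $e_1$ and $e_2$ are independent standard exponential variables. These are the limits of the rescaled gaps on the two sides of an observation.

### 2.2 Extensions

The proof of Theorem 1 does not use the next two results, which are further applications of the same method.

#### 2.2.1 Variance estimation

LS propose the estimator

$$\hat\sigma^2=\frac n4\sum_{i=1}^{n-1}\left(y_{[i+1]}-y_{[i]}\right)^2\left(x_{[i+1]}-x_{[i]}\right)^2.\tag{4}$$

Its consistency is their Theorem 4, for which they print only the first step of a proof.

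**Theorem 2** *If Conditions 1 through 4 hold, then $\hat\sigma^2\xrightarrow{p}\sigma^2$.*

#### 2.2.2 Longer spacings

LS also consider

$$\check\theta_k=\frac1k\sum_{i=1}^{n-k}y_{[i]}\left(x_{[i+k]}-x_{[i]}\right).\tag{5}$$

Their Theorem 3 gives the limiting variance $\sigma^2$ when $k\to\infty$ and $k=o(\ln n)$. The range below includes theirs.

**Theorem 3** *Let Conditions 1 through 4 hold. For fixed $k\ge1$, $n^{1/2}(\check\theta_k-\theta)\xrightarrow{d}N(0,(1+1/k)\sigma^2)$. For a deterministic sequence $k=k_n\to\infty$ with $k_n=o(n^{1-1/(2h)})$, the limit is $N(0,\sigma^2)$.*

## 3 Conclusion

Under Conditions 1 through 4, the limit law of the ordered data estimator can be derived without the joint distribution of the spacings. It is enough to know the law of the gaps next to one observation and that each observation affects few weights. The argument still relies on a scalar regressor and a density bounded away from zero. We have not treated the case of estimated regressors, which LS also study.

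## Appendix A

Beyond basic measure theory and probability, the proof of Theorem 1 uses only the Lindeberg–Feller theorem (Durrett, 2019, Theorem 3.4.10). We write $I(\cdot)$ for an indicator.

*For each $n$ in a sequence tending to infinity, let $Z_{n1},\ldots,Z_{nn}$ be independent with mean zero. Suppose that $n^{-1}\sum_iE[Z_{ni}^2]\to s^2\in(0,\infty)$, and that $n^{-1}\sum_iE[Z_{ni}^2I(Z_{ni}^2>\delta n)]\to0$ for every $\delta>0$. Then $n^{-1/2}\sum_iZ_{ni}\xrightarrow{d}N(0,s^2)$.*

From now on $n\ge2$, and dependence on $n$ is usually suppressed. Let $F$ be the distribution function of $x$, and put $v(x)=\operatorname{Var}(y|x)$ and $\varepsilon_i=y_i-g(x_i)$. Ties among the $x_i$ have probability zero and are broken by index.

Let $L_i$ and $R_i$ be $n$ times the distances from $x_i$ to its left and right neighbors in the sample, with the value zero when the neighbor does not exist. Collecting the coefficient of each $y_i$ in (2) gives

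$$\hat\theta_\lambda=\frac1n\sum_{i=1}^nw_iy_i,\qquad w_i=\lambda L_i+(1-\lambda)R_i.\tag{6}$$

By symmetry, the vectors $(x_i,\varepsilon_i,L_i,R_i)$, $i\le n$, are identically distributed.

**Lemma 4** *Under Conditions 1 and 2:*

*(i) For each $p>0$, the $p$-th moments of $L_1$, $R_1$ and $w_1$ given $x_1$ are bounded by a constant $C_p$ that does not depend on $n$ or $x_1$.*

*(ii) $E[w_1^2|x_1]\to\kappa/f^2(x_1)$ almost surely.*

*(iii) Changing one observation changes at most five of the pairs $(x_i,w_i)$.*

**Proof.** Fix $x_1=\xi\in(a,b)$. An interval $J$ contains none of $x_2,\ldots,x_n$ with probability $(1-\int_Jf)^{n-1}$.

(i) If $R_1>t$, then $(\xi,\xi+t/n]$ is empty and lies in $[a,b]$. Hence $P[R_1>t\,|\,x_1=\xi]\le e^{-ct(n-1)/n}\le e^{-ct/2}$. The same bound holds for $L_1$, and $w_1\le L_1+R_1$.

(ii) Almost every $\xi$ satisfies $F'(\xi)=f(\xi)$. The probability that $\xi$ is the smallest or largest observation tends to zero. So for such $\xi$ and all $s,t\ge0$,

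$$P[L_1>s,R_1>t\,|\,x_1=\xi]=\left(1-F(\xi+t/n)+F(\xi-s/n)\right)^{n-1}+o(1)\to e^{-(s+t)f(\xi)}.$$

Thus $(L_1,R_1)$ converges in law to two independent exponential variables with mean $1/f(\xi)$. The limit of $w_1$ has mean $1/f(\xi)$ and variance $(\lambda^2+(1-\lambda)^2)/f^2(\xi)$. Second moments converge by (i).

(iii) When observation $j$ changes, the only pairs affected are its own, those of its old neighbors, and those of its new neighbors. ■

**Lemma 5** *For each $n$, let $T_1,\ldots,T_n\ge0$ be identically distributed functions of $n$ independent observations. Suppose that $T_1$ is uniformly integrable over $n$, and that changing one observation changes at most $m_n=o(n^{1/2})$ of the $T_i$. Then $E\left|n^{-1}\sum_iT_i-E[T_1]\right|\to0$.*

**Proof.** Fix $M>0$ and let $A=n^{-1}\sum_i\min(T_i,M)$. Changing one observation moves $A$ by at most $m_nM/n$. Let $A_j$ be the conditional mean of $A$ given the first $j$ observations. By independence, $|A_j-A_{j-1}|\le m_nM/n$. These $n$ increments are uncorrelated and sum to $A-E[A]$, so $\operatorname{Var}(A)\le m_n^2M^2/n$. Therefore

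$$E\left|\frac1n\sum_{i=1}^nT_i-E[T_1]\right|\le\frac{m_nM}{n^{1/2}}+2E\left[T_1I(T_1>M)\right].$$

Let $n\to\infty$ and then $M\to\infty$. ■

**Proof.** (of Theorem 1) Put $Z_i=w_i\varepsilon_i$. By (6),

$$n^{1/2}(\hat\theta_\lambda-\theta)=n^{1/2}B_n+n^{-1/2}\sum_{i=1}^nZ_i,\qquad B_n=\frac1n\sum_{i=1}^nw_ig(x_i)-\int_a^bg(t)\,dt.\tag{7}$$

*Step 1: the quadrature error.* On $[x_{[i]},x_{[i+1]}]$, the function $g$ is within $H(x_{[i+1]}-x_{[i]})^h$ of $(1-\lambda)g(x_{[i]})+\lambda g(x_{[i+1]})$. Hence

$$|B_n|\le H\sum_{i=1}^n(R_i/n)^{1+h}+\sup|g|\left((x_{[1]}-a)+(b-x_{[n]})\right).$$

The first term has mean $O(n^{-h})$ by Lemma 4(i). Each of the two end gaps exceeds $t$ with probability at most $e^{-cnt}$, and so has mean at most $1/(cn)$. Since $h>1/2$, we obtain $n^{1/2}B_n\xrightarrow{p}0$.

*Step 2: uniform integrability.* If $Z_1^2>M$, then $\varepsilon_1^2>M^{1/2}$ or $w_1^2>M^{1/2}$. Thus

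$$Z_1^2I(Z_1^2>M)\le w_1^2\varepsilon_1^2I(\varepsilon_1^2>M^{1/2})+M^{-1/2}w_1^4\varepsilon_1^2.$$

Given $x_1$, the variables $w_1$ and $\varepsilon_1$ are independent. Lemma 4(i) and $E[\varepsilon_1^2]<\infty$ therefore give, as $M\to\infty$,

$$\sup_nE\left[Z_1^2I(Z_1^2>M)\right]\le C_2E\left[\varepsilon_1^2I(\varepsilon_1^2>M^{1/2})\right]+C_4M^{-1/2}E[\varepsilon_1^2]\to0.\tag{8}$$

*Step 3: the normal limit.* If $\sigma^2=0$, the $Z_i$ vanish almost surely and we are done, so assume $\sigma^2>0$. Given $X=(x_1,x_2,\ldots)$, the $Z_i$ are independent with mean zero and variances $T_i=E[Z_i^2|X]=w_i^2v(x_i)$.

Conditional expectation preserves uniform integrability, so $T_1$ is uniformly integrable by (8). By Lemma 4(ii) and dominated convergence, with bound $C_2v(x_1)$,

$$E[T_1]=E[Z_1^2]=E\left[v(x_1)E[w_1^2|x_1]\right]\to\kappa\sigma^2.\tag{9}$$

It follows that

$$\frac1n\sum_{i=1}^nE[Z_i^2|X]\xrightarrow{p}\kappa\sigma^2,\qquad\frac1n\sum_{i=1}^nE\left[Z_i^2I(Z_i^2>n^{1/2})\,\middle|\,X\right]\xrightarrow{p}0.\tag{10}$$

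The first limit is Lemma 5, with $m_n=5$ by Lemma 4(iii). The second holds because the mean of the left side tends to zero by (8).

Every subsequence has a further subsequence along which both limits in (10) hold almost surely. For each $\delta>0$ we have $n^{1/2}\le\delta n$ eventually, so along that subsequence the Lindeberg–Feller theorem applies for almost every $X$. The conditional distribution function of $n^{-1/2}\sum_iZ_i$ then converges to that of $N(0,\kappa\sigma^2)$, and by bounded convergence so does the unconditional one. As the first subsequence was arbitrary, $n^{-1/2}\sum_iZ_i\xrightarrow{d}N(0,\kappa\sigma^2)$. Together with (7) and Step 1, this proves the theorem. ■

The rest of the Appendix concerns the extensions.

**Proof.** (of Theorem 2) Let $i'$ index the right neighbor of observation $i$, with $i'=i$ for the largest observation. Then $\hat\sigma^2=n^{-1}\sum_iR_i^2(y_{i'}-y_i)^2/4$. Put $T_i=R_i^2(\varepsilon_{i'}-\varepsilon_i)^2/4$. By the triangle inequality in $\mathbb R^n$, Condition 3 and Lemma 4(i),

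$$\left|\hat\sigma-\Big(\frac1n\sum_iT_i\Big)^{1/2}\right|^2\le\frac{H^2}{4n^{1+2h}}\sum_iR_i^{2+2h}\xrightarrow{p}0.$$

It remains to show that $n^{-1}\sum_iT_i\xrightarrow{p}\sigma^2$.

The lists $(R_i\varepsilon_{i'})_{i\le n}$ and $(L_i\varepsilon_i)_{i\le n}$ are rearrangements of each other. By symmetry, $R_1\varepsilon_{1'}$ therefore has the same law as $L_1\varepsilon_1$. Since $T_1\le(R_1^2\varepsilon_1^2+R_1^2\varepsilon_{1'}^2)/2$, the cases $\lambda=0$ and $\lambda=1$ of (8) show that $T_1$ is uniformly integrable. The cross product $R_1^2\varepsilon_1\varepsilon_{1'}$ has mean zero given $X$, so the same two cases of (9) give

$$E[T_1]=\tfrac14E[R_1^2\varepsilon_1^2]+\tfrac14E[L_1^2\varepsilon_1^2]\to\sigma^2.$$

Changing an observation affects only its own $T_i$ and those of its old and new left neighbors. Lemma 5 applies with $m_n=3$. ■

**Proof.** (of Theorem 3) Redefine $w_i$ as $n/k$ times the distance from $x_i$ to the $k$-th observation on its right, and as zero if there is none. Then $\check\theta_k=n^{-1}\sum_iw_iy_i$, and (7) holds with $\check\theta_k$ in place of $\hat\theta_\lambda$. We first check the three properties of Lemma 4 for these weights.

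(i) Fix $x_1=\xi\in(a,b)$ and $t>0$. The number $N$ of observations in $(\xi,\xi+kt/n]$ is binomial, with $n-1$ trials and success probability $q=F(\xi+kt/n)-F(\xi)$. The event $w_1>t$ requires $N<k$, and it is possible only if this interval lies in $[a,b]$. In that case $q\ge ckt/n$, and for $t\ge4/c$,

$$P[N<k]\le e^kE[e^{-N}]\le e^{k-(n-1)q/2}\le e^{k(1-ct/4)}\le e^{1-ct/4}.$$

Each conditional moment of $w_1$ is therefore bounded uniformly in $n$ and $\xi$.

(ii) Since $k/n\to0$, there are at least $k$ observations to the right of $\xi$ with probability tending to one. Hence $P[w_1>t\,|\,x_1=\xi]=P[N<k]+o(1)$. If $F'(\xi)=f(\xi)$, then $E[N]/k\to tf(\xi)$.

For fixed $k$, $N$ is asymptotically Poisson with mean $ktf(\xi)$. So $w_1$ has a gamma limit with shape $k$ and rate $kf(\xi)$, whose second moment is $(1+1/k)/f^2(\xi)$. For $k\to\infty$, Chebyshev's inequality gives $N/k\xrightarrow{p}tf(\xi)$, so $w_1\xrightarrow{p}1/f(\xi)$. By the moment bounds, property (ii) holds with $\kappa=1+1/k$ and $\kappa=1$ respectively.

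(iii) Changing an observation affects only its own pair $(x_i,w_i)$ and those of its $k$ old and $k$ new nearest predecessors. This gives $m_n=2k+1$, which is $o(n^{1/2})$ because $h\le1$.

Steps 2 and 3 of the proof of Theorem 1 now apply with this $m_n$, and give $n^{-1/2}\sum_iZ_i\xrightarrow{d}N(0,\kappa\sigma^2)$.

To bound $B_n$, take $n\ge2k$. The intervals $[x_{[i]},x_{[i+k]})$, $i\le n-k$, cover each point at most $k$ times, and each point of $[x_{[k]},x_{[n-k+1]})$ exactly $k$ times. Comparing both terms of $B_n$ with $k^{-1}\sum_i\int_{x_{[i]}}^{x_{[i+k]}}g$ yields

$$|B_n|\le\frac Hk\sum_{i=1}^n(kw_i/n)^{1+h}+\sup|g|\left((x_{[k]}-a)+(b-x_{[n-k+1]})\right).$$

Now $x_{[k]}-a\le F(x_{[k]})/c$, and the uniform order statistic $F(x_{[k]})$ has mean $k/(n+1)$. The other end is treated in the same way. Thus $E|B_n|=O((k/n)^h)=o(n^{-1/2})$. ■
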